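# The Exact Range of Inertial Extrapolation in Mann-Type Rules for Variational Inequalities and Common Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, consider a rule that forms $w_n=x_n+\epsilon_n(x_n-x_{n-1})$ with $\epsilon_n\ge0$, builds a new point from $x_n$ and $w_n$ by finitely many convex combinations and quasi-nonexpansive steps, and adds a viscosity term. When the weights converge, we attach to their limit an electrical network and, under a regularity condition, an explicit number $\epsilon^*$. Under the usual demiclosedness and viscosity assumptions, the rule converges strongly whenever $\limsup\epsilon_n<\epsilon^*$. The sequence $\{\epsilon_n\}$ need not vanish, be monotone or obey a safeguard. For constant weights and any constant $\epsilon>\epsilon^*$, the rule diverges for suitable, possibly distinct, linear nonexpansive maps of the plane. We apply this to the two subgradient extragradient rules of Cui et al. and answer their question about Nesterov extrapolation with adaptive stepsizes. For constant weights and viscosity parameters of order at least $1/n$, we obtain necessary and sufficient conditions for both rules, including the endpoints.

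**Keywords:** inertial extrapolation; Mann-type rule; subgradient extragradient method; electrical network; strong convergence

**MSC:** 47J25; 47J20; 47H09; 65K15

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set with metric projection $P_C$. A map $S:H\to H$ is asymptotically nonexpansive if $S^n$ is $(1+\theta_n)$-Lipschitz, where $0\le\theta_n\to0$. An operator $A:H\to H$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. We write $\mathrm{VI}(C,A)$ for the set of $q\in C$ with $\langle Aq,y-q\rangle\ge0$ for all $y\in C$. Nonexpansive maps $S_1,S_2,\dots$ and weights $\xi_i\in(0,1)$ generate the $W$-operators
$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)I,\qquad W_n=U_{n,1}.$$

Cui et al. [1] studied the hierarchical problem
$$q^*=P_\Omega(I-\mu F+g)q^*,\qquad \Omega=\mathrm{VI}(C,A)\cap\mathrm{Fix}(S)\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i),\tag{1}$$
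where $F$ is strongly monotone and $g$ is a contraction. Building on the subgradient extragradient method [2], they proposed two rules.

> **Algorithm 1** (the rules of [1]). Choose $x_0,x_1\in H$. For $n\ge1$:
>
> **Step 1.** Set $w_n=x_n+\epsilon_n(x_n-x_{n-1})$ and
> $$u_n=(1-\sigma_n)w_n+\sigma_nW_nw_n\ \text{ (Rule I)},\qquad u_n=(1-\sigma_n)x_n+\sigma_nW_nw_n\ \text{ (Rule II)}.$$
> **Step 2.** Set $y_n=P_C(u_n-\varsigma_nAu_n)$ and $q_n=P_{C_n}(u_n-\varsigma_nAy_n)$, where $C_n=\{y:\langle u_n-\varsigma_nAu_n-y_n,y-y_n\rangle\le0\}$.
>
> **Step 3.** With $\bar x_n=x_n$ in Rule I and $\bar x_n=u_n$ in Rule II, set
> $$x_{n+1}=\beta_n\bar x_n+(1-\beta_n)S^nq_n+\alpha_n\big(g(x_n)-\mu FS^nq_n\big).$$

In [1], $\varsigma_n$ comes from a line search and $\epsilon_n=O(\alpha_n)$, so the inertia dies out. Strong convergence is shown there to be equivalent to two conditions on the generated sequence: $S^nx_n-S^{n+1}x_n\to0$ and $\sup_n\|x_n-x_{n-1}\|<\infty$. The paper closes by asking for strong convergence with Nesterov's extrapolation [3] and adaptive stepsizes. Nesterov's coefficients, such as $\epsilon_n=n/(n+3)$, tend to one. The underlying question is therefore how much inertia such a rule can bear.

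Most strong convergence theorems impose a safeguard such as $\epsilon_n\|x_n-x_{n-1}\|=o(\alpha_n)$, which turns the inertial term into a negligible error; see [4]. Without a safeguard, Alvarez and Attouch [5] proved weak convergence of the inertial proximal method for nondecreasing $\epsilon_n$ with $\sup\epsilon_n<1/3$. Sufficient conditions for relaxed and composite schemes followed in [6–10]. Two results are especially close to our subject. Shehu, Iyiola and Reich [11] obtained weak convergence with nondecreasing inertia up to one by averaging with $x_n$, as Rule I does. Shehu, Li and Dong [12] obtained strong convergence of an anchored projection method with nondecreasing inertia below $1/3$.

Rule II feeds $x_n$ and $w_n$ into different places of a nested averaging scheme. This suggests treating all such schemes at once. We show that four numbers $\pi,a,b,r$, read off from an electrical network, determine the admissible inertia. The threshold $\epsilon^*$ is the smallest positive solution of
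$$(1-b\epsilon)^2=r\,[\pi\epsilon+(\pi-a)\epsilon^2].$$
For convergent weights with a regular limiting network, Theorem 1 gives strong convergence below $\epsilon^*$, however $\epsilon_n$ oscillates. Theorem 2 shows that the threshold is exact when the operators in different positions may differ. Theorems 3 and 4 answer the question of [1]. In particular, for constant weights and $\liminf n\alpha_n>0$, Rule I with Nesterov's coefficients converges on every admissible problem if and only if $\beta>1/2$. To our knowledge, no exact threshold was known for this class of schemes.

Several ingredients have precedents. Matching a quadratic Lyapunov function with a complex linear test equation is the idea of Dahlquist's theorem on multistep methods [13]; see [14] for related methods in optimization. Positive parts of increments of $\|x_n-p\|^2$ appear in [5]. For $W$-operators, the descent estimate behind Lemma 3 is in [15].

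Section 2 collects tools and constructs the network. Section 3 contains the convergence and divergence theorems. Section 4 computes examples and bounds the speed that admissible inertia can add, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$. For convex weights $c_k$,
$$\Big\|\sum_kc_kz_k-p\Big\|^2=\sum_kc_k\|z_k-p\|^2-\sum_{k<l}c_kc_l\|z_k-z_l\|^2.\tag{2}$$

The following facts are known; see [2,16,17], and Propositions 1 and 2, Lemmas 3 and 5, and inequality (9) of [1].

**Lemma 1.**

(a) *If the nonexpansive maps $S_i$ have a common fixed point and $\sup_i\xi_i<1$, then $W_n$ converges uniformly on bounded sets to a nonexpansive map $W$ with $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(S_i)$.*

(b) *If $S$ is asymptotically nonexpansive and has a fixed point, then $\mathrm{Fix}(S)$ is closed and convex. Moreover, $I-S$ is demiclosed at zero: $x_n\rightharpoonup q$ and $x_n-Sx_n\to0$ imply $Sq=q$.*

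(c) *If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{q\in C:\langle Ay,y-q\rangle\ge0\ \forall y\in C\}$.*

(d) *If $A$ is pseudomonotone, $p\in\mathrm{VI}(C,A)$, and $\varsigma_n\|Au_n-Ay_n\|\le\nu\|u_n-y_n\|$ in Step 2, then*
$$\|q_n-p\|^2\le\|u_n-p\|^2-(1-\nu)\big(\|u_n-y_n\|^2+\|y_n-q_n\|^2\big).$$

**Lemma 2.** *Let $\mathbf M\in\mathbb C^{2\times2}$ have spectral radius greater than one.*

(a) *Suppose that $|\det\mathbf M|\le1$ and that $y\ne0$ is not an eigenvector. There are $c>0$, $\varrho>1$ and a neighborhood of $\mathbf M$ such that $\|\mathbf M_n\cdots\mathbf M_1y\|\ge c\varrho^n$ whenever all factors lie in that neighborhood.*

(b) *If invertible matrices $\mathbf M_n$ tend to $\mathbf M$, then $\{\mathbf M_n\cdots\mathbf M_1y\}$ is unbounded for some $y$.*

**Proof.** In (a), the eigenvalues satisfy $|\omega_1|>1>|\omega_2|$. In eigencoordinates, $y$ lies in a cone $|y_2|\le K|y_1|$ with $K>0$. Matrices close to $\mathbf M$ preserve this cone and multiply $|y_1|$ on it by at least a fixed $\varrho>1$.

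For (b), if $|\det\mathbf M|>1$, the determinants of the products are unbounded. Otherwise, apply (a) to a tail and pull the vector back through the first factors. □

**Definition 1.** A *Mann circuit* with $m\ge1$ slots is an array $c=(c_{jk})$, $1\le j\le m+1$, $-1\le k\le m$, of nonnegative numbers with $\sum_kc_{jk}=1$ and $c_{jk}=0$ for $k\ge j$. For $z=(z_{-1},\dots,z_m)$ put
$$\ell_j(z)=\sum_kc_{jk}z_k,\qquad \ell=\ell_{m+1}.$$
Given inputs $x,w$ and maps $T_1,\dots,T_m$, the circuit computes
$$z_{-1}=x,\qquad z_0=w,\qquad z_j=T_j\ell_j(z)\quad(1\le j\le m),$$
and returns $\ell(z)$.

This is analogous to the Shu–Osher form of a Runge–Kutta method [18]. Define weights backwards by
$$\pi_{m+1}=1,\qquad \pi_k=\sum_{j>\max\{k,0\}}\pi_jc_{jk},\qquad \pi:=\pi_0.$$
Join the nodes $k<l$ by the conductance $E_{kl}=\sum_j\pi_jc_{jk}c_{jl}$, and put
$$\mathcal E(z)=\sum_{k<l}E_{kl}\|z_k-z_l\|^2.$$
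The circuit is *regular* if $\pi_0,\dots,\pi_m>0$ and every node $j\ge1$ is joined to $-1$ or $0$ by a path of positive conductances. Positivity says that $w$ and every slot influence the output. The path condition excludes, for instance, the unaveraged iteration $x_{n+1}=Tw_n$.

**Lemma 3.** *For every Mann circuit, every $z\in H^{m+2}$ and every $p\in H$,*
$$\ell(z)=(1-\pi)z_{-1}+\pi z_0+\sum_{j=1}^m\pi_j\big(z_j-\ell_j(z)\big),\tag{3}$$
$$\begin{aligned}\|\ell(z)-p\|^2={}&(1-\pi)\|z_{-1}-p\|^2+\pi\|z_0-p\|^2-\mathcal E(z)\\&+\sum_{j=1}^m\pi_j\big(\|z_j-p\|^2-\|\ell_j(z)-p\|^2\big).\end{aligned}\tag{4}$$

**Proof.** By definition, $\sum_{j=1}^{m+1}\pi_j\ell_j(z)=\sum_{k=-1}^m\pi_kz_k$. Constant $z$ gives $\pi_{-1}=1-\pi$, and (3) follows. To obtain (4), apply (3) to the numbers $\|z_k-p\|^2$ and use (2) in each row. □

From now on, $c$ is regular. Then $\mathcal E$ is positive definite on real vectors vanishing at $-1$ and $0$. Let $\varphi$ be the unique real minimizer of $\mathcal E$ subject to $\varphi_{-1}=0$ and $\varphi_0=1$. Truncation to $[0,1]$ does not increase $\mathcal E$, so $0\le\varphi_k\le1$. Define
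$$a=\mathcal E(\varphi),\qquad b=\ell(\varphi)\in[0,1],\qquad r=\max_{\substack{\psi\ne0\\ \psi_{-1}=\psi_0=0}}\frac{\ell(\psi)^2}{\mathcal E(\psi)}.\tag{5}$$
Here $r>0$ because $c_{m+1,m}=\pi_m>0$. In the language of [19], $a$ is the effective conductance between the inputs, $b$ is the mean voltage at the output, and $r$ is the resistance seen from the output when both inputs are grounded.

**Lemma 4.** *For $z\in H^{m+2}$ put $d=z_0-z_{-1}$, $h=\ell(z)-z_{-1}$ and $\Delta(z)=\max_k\|z_k-z_{-1}\|$. Then*
$$\mathcal E(z)=a\|d\|^2+\frac1r\|h-bd\|^2+\mathcal N(z),\qquad \mathcal N(z)\ge0,$$
*and $\Delta(z)^2\le K(\|d\|^2+\|h\|^2+\mathcal N(z))$, where $K$ depends only on $c$. Any real values $d,h$ are attained by a real $z$ with $z_{-1}=0$ and $\mathcal N(z)=0$.*

**Proof.** The vector $\psi_k=z_k-z_{-1}-\varphi_kd$ vanishes at $-1$ and $0$, and $\ell(\psi)=h-bd$. Minimality of $\varphi$ gives $\mathcal E(z)=a\|d\|^2+\mathcal E(\psi)$. Applying (5) in each coordinate of an orthonormal basis shows that
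$$\mathcal N(z):=\mathcal E(\psi)-\|\ell(\psi)\|^2/r\ge0,$$
with equality for multiples of a maximizer in (5). The bound on $\Delta$ follows from positive definiteness. □

**Lemma 5.** *The polynomial*
$$P(\epsilon)=(1-b\epsilon)^2-r\,[\pi\epsilon+(\pi-a)\epsilon^2]$$
*has exactly one root $\epsilon^*$ in $(0,1/\pi)$. It is positive on $[0,\epsilon^*)$ and negative on $(\epsilon^*,1/\pi]$. Put*
$$\rho=\pi\epsilon^*,\qquad B=b\epsilon^*,\qquad \Lambda=\frac{1-B}{r\rho}-1.$$
*Then $0<\rho<1$, $0\le B<1$ and $\Lambda>0$. If $z_0-z_{-1}=\epsilon^*v$ and $h=\ell(z)-z_{-1}$, then*
$$\pi\|z_0-z_{-1}\|^2-\mathcal E(z)=\rho\Lambda\|v\|^2-\rho(1+\Lambda)\|h\|^2-\frac Br\|h-v\|^2-\mathcal N(z).\tag{6}$$

**Proof.** Take $z_{-1}=0$, $z_0=1$ and $z_j=\ell_j(z)$. Lemma 3 gives $\ell(z)=\pi$ and $\mathcal E(z)=\pi-\pi^2$. By Lemma 4,
$$a+(\pi-b)^2/r\le\pi-\pi^2.$$
Hence $a<\pi$ and $P(1/\pi)\le-2r$. Since $P(0)=1$ and $\deg P\le2$, the assertions about the root follow.

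If $b>0$, then $P(1/b)<0$, so $B<1$. The equation $P(\epsilon^*)=0$ gives
$$\rho\Lambda=(\pi-a)(\epsilon^*)^2+B(1-B)/r>0.$$
Now (6) follows from Lemma 4 and the identity
$$\|h-Bv\|^2=(1-B)\|h\|^2+B\|h-v\|^2-B(1-B)\|v\|^2.\qquad\square$$

## 3. Criteria of Strong Convergence

Let $c^{(n)}$ be Mann circuits with $m$ slots that converge to a regular circuit $c$ with threshold $\epsilon^*$. A superscript $(n)$ marks quantities belonging to step $n$.

> **Algorithm 2** (the general inertial Mann-type rule). Choose $x_0,x_1\in H$. For $n\ge1$:
>
> **Step 1.** Choose $\epsilon_n\ge0$. Set $z^{(n)}_{-1}=x_n$ and $z^{(n)}_0=x_n+\epsilon_n(x_n-x_{n-1})$.
>
> **Step 2.** Set $z^{(n)}_j=T_{j,n}\ell^{(n)}_j(z^{(n)})$ for $j=1,\dots,m$.
>
> **Step 3.** With $\tilde z_n$ a prescribed convex combination of the points $z^{(n)}_k$, set
> $$x_{n+1}=\ell^{(n)}(z^{(n)})+\alpha_n\big(g(x_n)-\mu F\tilde z_n\big).$$

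Write $\Delta_n=\Delta(z^{(n)})$. We impose the following conditions, in which $\Omega$ is a nonempty closed convex set.

- **(H1)** $\|z^{(n)}_j-p\|\le(1+\theta_n)\|\ell^{(n)}_j(z^{(n)})-p\|$ for all $p\in\Omega$, $1\le j\le m$ and large $n$, where $\theta_n\ge0$.
- **(H2)** If $\{x_n\}$ is bounded, $x_{n_i}\rightharpoonup q$ and $\Delta_{n_i-1}+\Delta_{n_i}\to0$, then $q\in\Omega$.
- **(H3)** $F$ is Lipschitz and $\eta$-strongly monotone, and $g$ is $\delta$-Lipschitz with $\delta<\mu\eta$. Also $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n=o(\alpha_n)$.

For example, (H1) and (H2) hold for fixed quasi-nonexpansive maps $T_j$ with $I-T_j$ demiclosed at zero and $\Omega=\bigcap_j\mathrm{Fix}(T_j)\neq\emptyset$.

By (H3), $G=\mu F-g$ is Lipschitz and strongly monotone with modulus $\zeta=\mu\eta-\delta$. Thus there is a unique $q^*\in\Omega$ with $\langle Gq^*,p-q^*\rangle\ge0$ for all $p\in\Omega$. Equivalently, $q^*=P_\Omega(I-\mu F+g)q^*$.

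**Theorem 1.** *Assume (H1)–(H3) and one of the following conditions:*

(a) $\limsup\epsilon_n<\epsilon^*$;

(b) $c^{(n)}\equiv c$, $b>0$, *and* $\epsilon_n\le\epsilon^*$ *for all* $n$;

(c) $c^{(n)}\equiv c$, $\epsilon_n<\epsilon^*$ *for all* $n$, *and* $\alpha_n=o\big(\epsilon^*-\max\{\epsilon_{n-1},\epsilon_n,\epsilon_{n+1}\}\big)$.

*Then the sequence generated by Algorithm 2 converges strongly to $q^*$.*

**Proof.** Translate so that $q^*=0$. All estimates are for large $n$, and $K$ denotes constants independent of $n$. Put
$$v_n=x_n-x_{n-1},\qquad \hat x_n=\ell^{(n)}(z^{(n)}),\qquad h_n=\hat x_n-x_n,\qquad f_n=g(x_n)-\mu F\tilde z_n,$$
$$\lambda_n=\epsilon_n/\epsilon^*\in[0,1],\qquad M_n=\max\{1,\|x_0\|^2,\dots,\|x_n\|^2\}.$$
By (H1), all nodes have norm at most $K\sqrt{M_n}$. Hence
$$\|h_n\|\le\Delta_n\le K\sqrt{M_n},\qquad \|f_n\|\le K\sqrt{M_n},\qquad v_{n+1}=h_n+\alpha_nf_n.$$

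Let $\bar s=\rho/(1-\rho)$ and $\Lambda_n=\Lambda(1+\lambda_n)/2$. Our Lyapunov function is the maximum of two quadratic forms:
$$Q_{n,s}(x,v)=\|x\|^2+s\big(2\langle x,v\rangle+\Lambda_n\|v\|^2\big),\qquad V_n=\max_{s\in\{0,\bar s\}}Q_{n,s}(x_n,v_n)\ge\|x_n\|^2.$$
Its decrease will be measured by
$$D_n=\lambda_n(1-\lambda_n)\|v_n\|^2+(1-\lambda_{n+1})\|h_n\|^2+b\|h_n-\lambda_nv_n\|^2+\mathcal N(z^{(n)}).$$

**Claim 1.** *There is $\gamma>0$ such that, for $s\in\{0,\bar s\}$,*
$$Q_{n+1,s}(\hat x_n,h_n)\le V_n-\gamma D_n+K\theta_nM_n.\tag{7}$$

Let $\iota_n=\max_{j,k}|c^{(n)}_{jk}-c_{jk}|$. The vectors $h_n$ and $\ell(z^{(n)})-x_n$ differ by at most $K\iota_n\Delta_n$. Since $\iota_n\to0$, Lemma 4 gives
$$\Delta_n^2\le K\big(\lambda_n^2\|v_n\|^2+\|h_n\|^2+\mathcal N(z^{(n)})\big),\tag{8}$$
and therefore
$$\big(1-\max\{\lambda_n,\lambda_{n+1}\}\big)\Delta_n^2\le KD_n.\tag{9}$$

Put $\rho_n=\pi^{(n)}\epsilon_n$. In all three cases, $\rho\lambda_n/2\le\rho_n\le\rho$. By (4) for $c^{(n)}$ and (H1),
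$$\|\hat x_n\|^2\le\|x_n\|^2+2\rho_n\langle x_n,v_n\rangle+\pi^{(n)}\epsilon_n^2\|v_n\|^2-\mathcal E^{(n)}(z^{(n)})+K\theta_nM_n.$$
Apply (6) with $v=\lambda_nv_n$. Since $\epsilon_n\|v_n\|\le\Delta_n$, passing between $c$ and $c^{(n)}$ in the quadratic terms costs at most $K\iota_n\Delta_n^2$. Thus
$$\begin{aligned}\|\hat x_n\|^2-\|x_n\|^2+\rho(1+\Lambda)\|h_n\|^2\le{}&\rho_n\big(2\langle x_n,v_n\rangle+\Lambda\lambda_n\|v_n\|^2\big)-\frac Br\|h_n-\lambda_nv_n\|^2\\&-\mathcal N(z^{(n)})+K\iota_n\Delta_n^2+K\theta_nM_n.\end{aligned}$$
Substitute $\Lambda\lambda_n=\Lambda_n-\frac\Lambda2(1-\lambda_n)$ on the right and $\Lambda=\Lambda_{n+1}+\frac\Lambda2(1-\lambda_{n+1})$ on the left. The term $K\iota_n\Delta_n^2$ is $o(1)D_n$ in case (a), by (9), and it vanishes in the other cases. So, for some $\gamma>0$,
$$\begin{aligned}\|\hat x_n\|^2-\|x_n\|^2+\rho(1+\Lambda_{n+1})\|h_n\|^2\le{}&\rho\big[2\langle x_n,v_n\rangle+\Lambda_n\|v_n\|^2\big]_+\\&-\gamma D_n+K\theta_nM_n.\end{aligned}\tag{10}$$
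On the other hand,
$$Q_{n+1,s}(\hat x_n,h_n)=\|x_n\|^2+(1+s)\big(\|\hat x_n\|^2-\|x_n\|^2\big)+s(1+\Lambda_{n+1})\|h_n\|^2.$$
Because $s\le(1+s)\rho\le\bar s$, multiplying (10) by $1+s$ proves (7).

**Claim 2.** *With $R_n=[-\langle G0,x_n\rangle]_+$, there is a constant $K_0$ such that*
$$(1+\zeta\alpha_n)V_{n+1}\le V_n-\gamma D_n+K_0\alpha_n\big(R_n+\Delta_n\sqrt{M_n}\big)+o(\alpha_n)M_n.\tag{11}$$

Expanding the quadratic form gives
$$Q_{n+1,s}(x_{n+1},v_{n+1})\le Q_{n+1,s}(\hat x_n,h_n)+2(1+s)\alpha_n\langle f_n,x_n\rangle+K\alpha_n\Delta_n\sqrt{M_n}+K\alpha_n^2M_n.$$
Since $\|f_n+Gx_n\|\le K\Delta_n$, strong monotonicity yields
$$\langle f_n,x_n\rangle\le-\zeta\|x_n\|^2+R_n+K\Delta_n\sqrt{M_n}.$$
Finally, $\|v_{n+1}\|\le\Delta_n+K\alpha_n\sqrt{M_n}$ implies
$$V_{n+1}\le\|x_n\|^2+K\Delta_n\sqrt{M_n}+K\alpha_nM_n.$$
Combine these three estimates with (7) and maximize over $s$.

**Claim 3.** *For every $\varepsilon>0$ there is an integer $J\ge2$ such that, with $\bar D_n=J^{-1}\sum_{i=0}^{J-1}D_{n-i}$,*
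$$\alpha_n(\Delta_{n-1}^2+\Delta_n^2)\le\varepsilon(\alpha_nM_n+\bar D_n).$$

In cases (a) and (c), this follows from (9) with $J=2$.

In case (b), $D_n$ need not control the velocity. We use instead the fact that a nearly constant velocity cannot persist in a bounded region. By (2),
$$\lambda_n\|h_n-v_n\|^2+(1-\lambda_n)\|h_n\|^2=\|h_n-\lambda_nv_n\|^2+\lambda_n(1-\lambda_n)\|v_n\|^2\le D_n/b.$$
Hence
$$\min\{\|v_{n+1}-v_n\|,\|v_{n+1}\|\}\le\tau_n:=\sqrt{D_n/b}+\alpha_n\|f_n\|.$$

Fix an integer $k\ge1$ and put $\Sigma=\sum_{i=0}^{k-1}\tau_{n-i}$. If $\|v_{n-i+1}\|\le\tau_{n-i}$ for some $0\le i<k$, the smallest such $i$ gives $\|v_{n+1}\|\le\Sigma$. Otherwise, $\|v_{n+1}-v_{n-i}\|\le\Sigma$ for all $0\le i<k$, and averaging gives $\|v_{n+1}-(x_n-x_{n-k})/k\|\le\Sigma$. In either case,
$$\|v_{n+1}\|\le\Sigma+2\sqrt{M_n}/k.$$
By (8) and $b>0$, we have $\Delta_n\le K(\|v_{n+1}\|+\tau_n)$. Therefore
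$$\Delta_n^2\le\big(Kk^{-2}+o(1)\big)M_n+Kk\sum_{i=0}^{k-1}D_{n-i},\tag{12}$$
with $K$ independent of $k$. Take $k$ large and $J=k+1$, and use $\alpha_n\to0$.

**Claim 4.** *For all $\varepsilon>0$ and $K'\ge0$ there are numbers $Z_n\ge\|x_n\|^2$ such that*
$$(1+\zeta\alpha_n)Z_{n+1}\le Z_n+\alpha_n\big(K_0R_n-K'(\Delta_{n-1}^2+\Delta_n^2)+\varepsilon M_n\big).\tag{13}$$

Choose $K''>0$ with $K_0\Delta_n\sqrt{M_n}\le\frac\varepsilon3M_n+K''\Delta_n^2$. By Claim 3, there is $J$ with
$$(K'+K'')\alpha_n(\Delta_{n-1}^2+\Delta_n^2)\le\frac\varepsilon3\alpha_nM_n+\frac\gamma2\bar D_n.$$
Put $Z_n=V_n+\gamma\sum_{i=1}^{J-1}(1-i/J)D_{n-i}$. Then
$$(Z_{n+1}-V_{n+1})-(Z_n-V_n)=\gamma(D_n-\bar D_n),\qquad Z_{n+1}-V_{n+1}\le\gamma J\bar D_n.$$
Once $\zeta J\alpha_n\le1/2$ and the last term of (11) is at most $\varepsilon\alpha_nM_n/3$, inequality (11) gives (13).

**Claim 5.** *The sequence $\{x_n\}$ is bounded and tends to zero.*

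Use (13) with $\varepsilon=\zeta/4$ and $K'=0$. Since $R_n\le\|G0\|\sqrt{M_n}$, there are $K_1$ and $n_0$ with
$$(1+\zeta\alpha_n)Z_{n+1}\le Z_n+\alpha_n(K_1+\zeta M_n/2)\qquad(n\ge n_0).$$
Let $\bar M=\max\{Z_{n_0},M_{n_0},2K_1/\zeta\}$. By induction, $Z_n\le\bar M$ and $M_n\le\bar M$ for $n\ge n_0$.

Now let $\varepsilon>0$. There is $\tau>0$ such that, for large $n$, the inequality $\Delta_{n-1}^2+\Delta_n^2\le\tau$ implies $K_0R_n\le\varepsilon$. Otherwise (H2) would give a weak cluster point $q\in\Omega$ with $\langle G0,q\rangle<0$, contrary to the definition of $q^*$.

Apply Claim 4 with this $\varepsilon$ and $K'=\sup_nK_0R_n/\tau$. We obtain
$$(1+\zeta\alpha_n)Z_{n+1}\le Z_n+\alpha_n\varepsilon(1+\bar M).$$
Since $\prod(1+\zeta\alpha_n)=\infty$, it follows that $\limsup\|x_n\|^2\le\varepsilon(1+\bar M)/\zeta$. Let $\varepsilon\downarrow0$. □

**Corollary 1.** *Let $\alpha_n=\theta_n=0$, and assume (H1), (H2) and condition (a) or (b) of Theorem 1. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

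**Proof.** Claim 1 applies with any $p\in\Omega$ as origin. It shows that $V_n$ converges, $\{x_n\}$ is bounded and $D_n\to0$. By (9) or (12), $\Delta_n\to0$. Thus $v_n\to0$ and $\|x_n-p\|$ converges. By (H2), all weak cluster points lie in $\Omega$, so Opial's lemma [20] applies. □

We next show that the threshold cannot be raised.

**Theorem 2.** *Let $c^{(n)}\equiv c$ be regular. Suppose that $0<\epsilon_n\to\epsilon\in(\epsilon^*,\infty)$ and that $\alpha_n\in[0,1)$ tends to zero. On $H=\mathbb C\cong\mathbb R^2$, there are linear nonexpansive maps $T_1,\dots,T_m$, a number $\mu\in(0,1]$ and starting points for which Algorithm 2, with $g=0$ and $F=I$, is unbounded.*

**Proof.** Let $T_j$ be multiplication by a complex number $\kappa_j$ with $0<|\kappa_j|\le1$. The circuit then returns $Xx+Yw$. Here $Y$ is a polynomial in the $\kappa_j$ with nonnegative coefficients summing to $\pi$, so $|Y|\le\pi$. We choose the multipliers so that $Y\ne0$ and
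$$\mathbf M=\begin{pmatrix}X+(1+\epsilon)Y&-\epsilon Y\\1&0\end{pmatrix}\tag{14}$$
has spectral radius greater than one.

If $\pi\epsilon>1$, take every $\kappa_j=1$. Then $\pi\epsilon$ is an eigenvalue.

Otherwise $P(\epsilon)<0$. Lemma 4 provides a real vector $\tau$ with $\tau_{-1}=0$, $\tau_0=\epsilon$, $\ell(\tau)=1$ and
$$\mathcal E(\tau)-\pi\epsilon(1+\epsilon)=P(\epsilon)/r<0.$$
For small $t>0$ and $\omega$ near $1$, define
$$z_{-1}=1,\qquad z_0=1+\epsilon(1-\omega^{-1}),\qquad z_j=|\ell_j(z)|e^{it\tau_j}\quad(1\le j<m).$$
Determine $z_m$ from $\ell(z)=\omega$, which is possible since $c_{m+1,m}>0$.

When $\omega=e^{it}$, we have $z_k=1+it\tau_k+O(t^2)$ for every $k$, and $|z_0|^2=1+\epsilon(1+\epsilon)t^2+O(t^4)$. Identity (4) with $p=0$ gives
$$\pi_m\big(|z_m|^2-|\ell_m(z)|^2\big)=t^2P(\epsilon)/r+O(t^3)<0.$$
Fix a small $t$. This strict inequality persists when $\omega$ is moved slightly outside the unit circle. Put $\kappa_j=z_j/\ell_j(z)$. These numbers have modulus at most one and are close to $1$, so $Y\ne0$. By construction, $\omega$ is an eigenvalue of $\mathbf M$.

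Finally, take $\mu=|Y|$. The algorithm maps $(x_n,x_{n-1})$ to $(x_{n+1},x_n)$ by matrices $\mathbf M_n\to\mathbf M$. Their determinants are $\epsilon_n(Y-\alpha_n\mu Y_n')$, where $Y_n'$ is the coefficient of $w_n$ in $\tilde z_n$. Since $|Y_n'|\le1$, they are nonzero, and Lemma 2(b) applies. □

We now return to Algorithm 1. Call the data *admissible* if (H3) and the following conditions hold.

- The maps $S_i$ are nonexpansive, $\sup_i\xi_i<1$, the map $S$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, and the set $\Omega$ in (1) is nonempty.
- $A$ is pseudomonotone and $L$-Lipschitz on $H$, and $\|Aq\|\le\liminf\|Ay_n\|$ whenever $C\ni y_n\rightharpoonup q$.
- $\inf\varsigma_n>0$, and for some $\nu\in(0,1)$ we have $\varsigma_n\|Au_n-Ay_n\|\le\nu\|u_n-y_n\|$ for large $n$.

The assumptions of [1], with its line search, imply these conditions. The last one also holds for the adaptive rule of [21],
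$$\varsigma_{n+1}=\min\Big\{\varsigma_n,\ \nu_0\frac{\|u_n-y_n\|}{\|Au_n-Ay_n\|}\Big\},\qquad \varsigma_1>0,\quad 0<\nu_0<1,$$
where a quotient with zero denominator is $+\infty$. Indeed, $\varsigma_n$ is nonincreasing with limit at least $\min\{\varsigma_1,\nu_0/L\}$, so $\varsigma_n/\varsigma_{n+1}\to1$.

Let $\beta_n,\sigma_n\in(0,1)$ tend to $\beta,\sigma\in(0,1)$, with $\alpha_n+\beta_n<1$, and write $\xi=\xi_1$. Put
$$\epsilon^*_{\rm I}=\frac{\beta}{1-\beta}.$$
Let $\epsilon^*_{\rm II}$ be the smallest positive root of $P$ for
$$\pi=\sigma,\qquad b=\frac{\sigma(1-\xi)}{1-\sigma\xi},\qquad a=(1-\sigma)b,\qquad r=\frac{\sigma\xi}{1-\sigma\xi}+\frac{1-\beta}\beta.\tag{15}$$

**Theorem 3.** *Let the data be admissible, let $\beta_n\to\beta$ and $\sigma_n\to\sigma$ as above, and let $\epsilon_n\ge0$.*

(a) *Rule I converges strongly to the solution $q^*$ of (1) if $\limsup\epsilon_n<\epsilon^*_{\rm I}$. Rule II does so if $\limsup\epsilon_n<\epsilon^*_{\rm II}$.*

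(b) *If $\beta_n\equiv\beta$ and $\sigma_n\equiv\sigma$, then Rule II converges strongly to $q^*$ for every sequence $\{\epsilon_n\}\subset[0,\epsilon^*_{\rm II}]$. Rule I does so under condition (c) of Theorem 1 with $\epsilon^*=\epsilon^*_{\rm I}$.*

**Proof.** We identify the circuits and verify (H1) and (H2). The set $\Omega$ is closed and convex by Lemma 1.

**Claim 1.** *The rules are instances of Algorithm 2 with the stated thresholds.*

Rule I has one slot, which maps $w_n$ to $z_1=S^nq_n$. The limiting output is $\beta z_{-1}+(1-\beta)z_1$. Thus $\mathcal E(z)=\beta(1-\beta)\|z_1-z_{-1}\|^2$, and
$$\pi=1-\beta,\qquad a=b=0,\qquad r=(1-\beta)/\beta.$$
The positive root of $P$ is $\beta/(1-\beta)$.

Rule II has two slots. The first maps $w_n$ to $z_1=S_1U_{n,2}w_n$, and the second maps $u_n$ to $z_2=S^nq_n$. In the limit,
$$\ell_2=(1-\sigma)z_{-1}+\sigma(1-\xi)z_0+\sigma\xi z_1,\qquad \ell=\beta\ell_2+(1-\beta)z_2.$$
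So $(\pi_0,\pi_1,\pi_2)=(\sigma,\sigma\xi,1-\beta)$. With $d=z_0-z_{-1}$ and $b$ as in (15), identity (2) gives
$$\mathcal E(z)=(1-\sigma)b\|d\|^2+\frac{1-\sigma\xi}{\sigma\xi}\|\ell_2-z_{-1}-bd\|^2+\frac\beta{1-\beta}\|\ell-\ell_2\|^2.$$
Minimizing over $\ell_2$ and comparing with Lemma 4 yields (15). Both circuits are regular, and $b>0$ for Rule II. In both rules, $\tilde z_n=S^nq_n$.

**Claim 2.** *Conditions (H1) and (H2) hold.*

Let $p\in\Omega$. We have $\|S^nq_n-p\|\le(1+\theta_n)\|q_n-p\|$, and Lemma 1(d) applies for large $n$. In Rule I,
$$\|u_n-p\|^2\le\|w_n-p\|^2-\sigma_n(1-\sigma_n)\|w_n-W_nw_n\|^2.\tag{16}$$
In Rule II, $S_1U_{n,2}$ is nonexpansive and fixes $p$. This proves (H1).

Take a subsequence as in (H2), and let $n$ run through the indices $n_i-1$ and $n_i$. The input and output of each slot are within $o(1)$ of $x_n$, so their distances to $p$ differ by $o(1)$. The subtracted terms in Lemma 1(d), and in (16) for Rule I, must then tend to zero. In Rule II, $W_nw_n-w_n=\xi(z_1-w_n)\to0$ directly. Hence
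$$w_n,\quad W_nw_n,\quad u_n,\quad y_n,\quad q_n,\quad S^nq_n$$
are all within $o(1)$ of $x_n$. Also $x_{n_i}-x_{n_i-1}\to0$.

From now on let $n=n_i$. We have $x_n-Wx_n\to0$ and
$$\|x_n-Sx_n\|\le\|x_n-S^nx_n\|+(1+\theta_1)\|S^{n-1}x_n-x_n\|\to0.$$
By Lemma 1(a,b), $q$ is fixed by $S$ and by every $S_i$.

It remains to show $q\in\mathrm{VI}(C,A)$, for which we use the argument of [1, Lemma 10]. Since $y_n\rightharpoonup q$, we have $q\in C$, and we may assume $Aq\ne0$. Then $\liminf\|Ay_n\|>0$. For $y\in C$, the projection inequality and $u_n-y_n\to0$ give $\liminf\langle Ay_n,y-y_n\rangle\ge0$. Therefore
$$y_n'=y+\frac{[\langle Ay_n,y_n-y\rangle]_+}{\|Ay_n\|^2}Ay_n\to y,\qquad \langle Ay_n,y_n'-y_n\rangle\ge0.$$
Pseudomonotonicity gives $\langle Ay_n',y_n'-y_n\rangle\ge0$. In the limit, $\langle Ay,y-q\rangle\ge0$, and Lemma 1(c) proves (H2).

Theorem 1 now gives all the assertions. □

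Theorem 2 does not directly apply to these rules, because $S^n$ cannot be an arbitrary fixed map. Nevertheless, the thresholds remain exact. Call a rule with given parameter sequences *reliable* if $x_n\to q^*$ for every Hilbert space, all admissible data and all starting points.

**Theorem 4.** *Let $\beta_n\equiv\beta$ and $\sigma_n\equiv\sigma$ lie in $(0,1)$. Let $\alpha_n\in(0,1-\beta)$ satisfy $\alpha_n\to0$ and $\liminf n\alpha_n>0$.*

(a) *For constant inertia $\epsilon\ge0$, Rule I is reliable if and only if $\epsilon<\epsilon^*_{\rm I}$. Rule II is reliable if and only if $\epsilon\le\epsilon^*_{\rm II}$.*

(b) *For $\epsilon_n=n/(n+3)$, Rule I is reliable if and only if $\beta>1/2$. Rule II is reliable if and only if $r(2\sigma-a)\le(1-b)^2$, with $a,b,r$ as in (15).*

**Proof.** The last inequality says $P(1)\ge0$. Since $1<1/\sigma$, it is equivalent to $\epsilon^*_{\rm II}\ge1$. Sufficiency therefore follows from Theorem 3, and necessity follows from the three claims below. In all the examples, $C=H$, $A=0$, $F=I$ and $S_i=I$ for $i\ge2$. In particular, $q_n=u_n$.

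**Claim 1.** *Rule I is not reliable if $0<\epsilon_n\to\epsilon>\epsilon^*_{\rm I}$.*

Take $H=\mathbb C$, $S_1=I$, $S=-I$, $g=0$ and $\mu=1$. Then
$$x_{n+1}=\beta x_n+(-1)^n(1-\beta-\alpha_n)w_n.$$
Put $k_1=(1-\beta)(1+\epsilon)>1$ and $k_2=(1-\beta)\epsilon>\beta$. Grouping the steps in pairs gives invertible matrices whose limit has trace $\beta^2-k_1^2$ and determinant $-k_2^2$. Its characteristic polynomial at $-1$ equals $1+\beta^2-k_1^2-k_2^2<0$. So it has an eigenvalue below $-1$, and Lemma 2(b) applies.

**Claim 2.** *Rule I is not reliable if $\epsilon_n-\epsilon^*_{\rm I}=O(\alpha_n)$.*

Take $H=\mathbb C$, $S_1=I$, $g\equiv1$ and $\mu=1$. Let $S$ be multiplication by a primitive cube root of unity $\omega$, so that $q^*=0$.

Suppose $x_n\to0$, and put $p_n=x_n-\beta x_{n-1}$. Then $(1-\beta)w_n=p_n+o(\alpha_n)$, and hence
$$p_{n+1}=\omega^np_n+\alpha_n+o(\alpha_n).$$
The integer $n(n+1)/2$ is $0$ or $1$ modulo $3$. Therefore $\mathrm{Re}\big((1+\omega)\omega^{-n(n+1)/2}\big)=1/2$ for every $n$. The numbers $\mathrm{Re}\big((1+\omega)\omega^{-n(n-1)/2}p_n\big)$ thus have increments $\alpha_n/2+o(\alpha_n)$. They tend to infinity, which contradicts $p_n\to0$.

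**Claim 3.** *Rule II is not reliable if $0<\epsilon_n\to\epsilon>\epsilon^*_{\rm II}$.*

If $\sigma\epsilon\ge1$, take $S=I$. The rule reduces to a regular one-slot circuit with $\pi=\sigma$ and $\tilde z_n=u_n$. Its threshold is less than $1/\sigma$, so Theorem 2 applies.

Let $\sigma\epsilon<1$. Take $\kappa_1,\kappa_2$ and $\mathbf M$ from the proof of Theorem 2 for the two-slot circuit. Then $|\det\mathbf M|\le\sigma\epsilon<1$. Let $H=\mathbb R\oplus\ell^2(\mathbb C)$, with the complex coordinates indexed by $N\ge N_0$, and let $\mu=1$. Both $S_1$ and $S$ act as the identity on $\mathbb R$. On coordinate $N$, they multiply by $\kappa_1$ and by $\exp(N^{-1}\log\kappa_2)$, respectively. Both maps are nonexpansive.

The real coordinate will serve as a clock. The map $g$ will have zero real component, so this coordinate satisfies
$$t_{n+1}=(1-\alpha_n)\big(t_n+\sigma\epsilon_n(t_n-t_{n-1})\big).$$
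This recursion is invertible. For any $n_0$, we can therefore choose $t_0,t_1$ so that $t_{n_0-1}=t_{n_0}=1$. The ratios $p_n=(t_{n-1}-t_n)/t_n$ obey
$$1+p_{n+1}=\frac1{(1-\alpha_n)(1-\sigma\epsilon_np_n)}.$$
Fix $\varrho\in(\sigma\epsilon,1)$. If $n_0$ is large, induction shows that $p_n$ stays small and
$$\alpha_n\le p_{n+1}\le\varrho p_n+2\alpha_n\qquad(n\ge n_0).$$
Thus $p_n\to0$, the numbers $t_n$ decrease strictly to zero for $n\ge n_0$, and
$$d_N:=\min\{t_{N-1}-t_N,\ t_N-t_{N+1}\}=e^{-o(N)}.$$

Let the $N$th component of $g$ be $N^{-1}[d_N-|t-t_N|]_+$, where $t$ is the real coordinate. For large $N_0$, the map $g$ is a contraction, and its $N$th component vanishes at every $t_n$ with $n\ne N$.

Start all complex coordinates at zero. Coordinate $N$ receives a single impulse, of size $\alpha_Nd_N/N=e^{-o(N)}$, at step $N$. For a small fixed $\varepsilon>0$ and large $N$, its transition matrices at the steps $N<n\le(1+\varepsilon)N$ lie in any prescribed neighborhood of $\mathbf M$. The vector $(1,0)^{\mathsf T}$ is not an eigenvector of (14). By Lemma 2(a), the impulse is amplified by a factor exponential in $N$. Hence $\{x_n\}$ is unbounded. □

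These results compare with earlier work as follows.

(i) For convergent weights, the restriction $\epsilon_n=O(\alpha_n)$ of [1] is replaced by the optimal bound. The two conditions on the generated sequence in [1] then hold automatically.

(ii) Unlike [4], no safeguard is imposed. Unlike the safeguard-free results of [5,11,12], the inertia need not be monotone. It may be chosen from the computed iterates, for example by restarting.

(iii) One formula covers every regular circuit, and it comes with a matching divergence theorem.

## 4. Examples and Applicability of the Criteria

**Example 1.** The illustration in [1] uses $\sigma_n=1/3$, $\beta_n\to1/3$ and $\alpha_n=\epsilon_n=1/(3n+3)$. With $\xi_1=1/2$, our formulas give
$$\epsilon^*_{\rm I}=\frac12,\qquad \epsilon^*_{\rm II}=\frac{\sqrt{649}-17}{12}\approx0.706.$$
If instead $\beta_n\equiv1/2$, both thresholds equal one. With Nesterov's coefficients and the same $\alpha_n$, Rule II is then reliable and Rule I is not. By Theorem 3(b), Rule I becomes reliable if $n\alpha_n\to0$, for example with $\alpha_n=1/((n+2)\log(n+2))$.

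**Example 2.** Suppose that a regular circuit uses $x_n$ only through $w_n$. Then $\pi=b=1$ and $a=0$, so
$$\epsilon^*=\frac2{2+r+\sqrt{r^2+8r}}<1.$$
With constant weights, such a rule never admits Nesterov's coefficients for all nonexpansive maps. The separate use of $x_n$ in the rules of [1] is what makes them possible. The table lists some values; $J_i=(I+T_i)/2$ denotes a firmly nonexpansive map.

| Output of the circuit | $r$ | $\epsilon^*$ |
|---|---|---|
| $J_1w$ | $1$ | $1/3$ |
| $J_2J_1w$ | $2$ | $\sqrt5-2$ |
| $J_m\cdots J_1w$ | $m$ | $\sim1/m$ |
| $\frac12T_1w+\frac12T_2\big(\frac12w+\frac12T_1w\big)$ | $9$ | $2/(11+\sqrt{153})$ |

For the products, $\mathcal E=\sum_j\|\ell_{j+1}-\ell_j\|^2$. In the last row, $E_{01}=1/8$ and $E_{12}=1/4$.

The first two rows recover the constants of [5] and [7]. By Corollary 1 and Theorem 1(b), every sequence in the closed interval $[0,\epsilon^*]$ is allowed. In particular, the inertial proximal method with a fixed resolvent that has a fixed point converges weakly for arbitrary $\epsilon_n\in[0,1/3]$.

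**Example 3.** We finally ask how much admissible inertia can gain on a slowly converging problem. Take $H=\mathbb R$ and $T_j=(1-t\kappa_j)I$, with $\kappa_j\ge0$ and $t\downarrow0$. Use a fixed regular circuit, constant $\epsilon\in[0,\epsilon^*]$ and no viscosity. By (3), the dominant root of the recursion is
$$1-t\sum_{j=1}^m\frac{\pi_j}{1-\pi\epsilon}\kappa_j+O(t^2).$$
To first order, inertia multiplies the speed by $1/(1-\pi\epsilon)$. The plain product $T_m\cdots T_1$ has factor $1-t\sum_j\kappa_j+O(t^2)$. The next proposition shows that this speed is never exceeded to first order. It is analogous to the stability barriers for explicit integration methods in [22].

**Proposition 1.** *For a regular circuit and $0\le\epsilon\le\epsilon^*$, we have $\pi_j\le1-\pi\epsilon$ for $1\le j\le m$.*

**Proof.** Set $z_{-1}=0$, $z_0=\epsilon$, and $z_i=\ell_i(z)$ for slots $i\ne j$. Put $u=\ell_j(z)$ and $z_j=u+\vartheta$. By (3), $\ell(z)=\pi\epsilon+\pi_j\vartheta$. For $\vartheta=-u$ all nodes are nonnegative, so $\pi_ju\le\pi\epsilon$.

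Now take $\vartheta=(1-\pi\epsilon)/\pi_j>0$, so that $\ell(z)=1$. Lemma 4 and $P(\epsilon)\ge0$ give $\mathcal E(z)\ge\pi\epsilon(1+\epsilon)$. By (4) with $p=0$,
$$1+\pi\epsilon\le\pi_j\vartheta(2u+\vartheta)\le\vartheta(1+\pi\epsilon).$$
Hence $\vartheta\ge1$. □

## 5. Conclusions

For a regular Mann circuit in a Hilbert space, the admissible inertia is determined by a quadratic equation whose coefficients come from an electrical network. Under (H1)–(H3), every nonnegative inertial sequence with upper limit below its first positive root gives strong convergence. Constant inertia above that root fails already in the plane. For the two rules of [1] with constant weights and $\liminf n\alpha_n>0$, this decides exactly when Nesterov's extrapolation is reliable, with either a line search or adaptive stepsizes.

The results have three limits of scope. We assume that the averaging weights converge, which [1] does not require. We treat one step of memory and nonnegative coefficients. Finally, if the same operator must occupy several slots, the convergence theorems still apply, but the true threshold may be larger.
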